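# Hotelling-Downs with Facility Synergy Beyond the Line: When Malls Are Stable and When They Are Unavoidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the facility synergy model of Anshelevich, Lin and Prisament, a client's cost for visiting a location is its distance divided by the number of facilities there. Equilibria were known to exist for uniform clients on an interval or a circle. We prove that in every dimension, for every log-concave client distribution and every number $k\ge3$ of facilities, there is a pure Nash equilibrium in which all facilities form a single mall. This statement fails for $k=2$, for sublinear synergy, and for distributions that are only unimodal. The proof rests on a new Helly-type theorem for balls. For the same instances the Price of Stability is below 15, and it equals 1 if the distribution is centrally symmetric.

We also show that malls can be unavoidable. On a fixed convex body of dimension $d\ge3$ with a positive Lipschitz client density, every occupied location of every equilibrium holds a constant fraction of all facilities, and the Price of Anarchy is bounded independently of $k$. For standard normal clients in sufficiently high dimension, every equilibrium with $k\ge3$ is a single mall.

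## 1 Introduction

Hotelling [15] introduced his model of spatial competition to explain why competitors locate next to each other. His conclusion, known as the *principle of minimum differentiation*, turned out to be fragile. When clients use the closest facility, three or more facilities cannot all share a point in equilibrium, since any of them could step aside and take about half the market. Often there is no pure equilibrium at all. This happens for three facilities on a uniform interval [8] or in the plane [21], and for every $k\ge3$ on an interval with density proportional to $1+\varepsilon x$ [11].

Anshelevich, Lin and Prisament [2] recently added *facility synergy* to the model. A client at $x$ who visits a location $x_i$ holding $n_i$ facilities pays $|x-x_i|/n_i$. For uniform clients on an interval, they showed that one central mall is both optimal and an equilibrium, and that the Price of Anarchy is at most $225/64$. Their broader aim was to understand how malls and downtowns arise, and they asked what happens in other spaces and with other strengths of synergy.

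The uniform interval gives little guidance here. A facility leaving the central mall can earn exactly what it earned before, so one might expect a slight asymmetry to destroy this equilibrium. The interval also has equilibria with arbitrarily many small stacks, in which no large mall forms. This leaves two basic questions. Does synergy make a mall stable for general populations? Does it ever force malls to form?

### 1.1 Our Contributions

Our main result answers the first question. *For every dimension $d$, every log-concave client distribution on $\mathbb R^d$, and every $k\ge3$, some placement of all facilities at one point is a Nash equilibrium* (Theorem 4.2). No symmetry is needed and $k$ need not be large. The theorem covers normal distributions and the uniform distribution on any convex body, and it extends to heavy-tailed laws such as the multivariate Cauchy.

The result is sharp in three ways (Appendix A). It fails for $k=2$ and for unimodal densities. Among the costs $|x-x_i|/n_i^p$ with $p>0$, it holds exactly when $p\ge1$. So the linear synergy of [2] is precisely the strength needed to restore minimum differentiation for all log-concave populations.

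The proof comes from a geometric statement (Theorem 4.1). *If $k\ge3$ and a convex family of Euclidean balls has no $k$ members with disjoint interiors, then inflating every member by the factor $k-1$ gives balls with a common point.* We also deduce that for log-concave clients and $k\ge3$ the Price of Stability is below 15 in every dimension, and equals 1 under central symmetry (Theorem 4.3).

We then turn to the second question. In a $d$-dimensional convex body the optimal cost has order $1/k$, while $k$ separate facilities cost at least order $k^{-1/d}$. A bound on the Price of Anarchy must therefore rule out dispersed equilibria altogether. *We prove that for a convex body of dimension $d\ge3$ with a positive Lipschitz density, every stack of every equilibrium has size $\Omega(k)$, and the Price of Anarchy is $O(1)$* (Theorem 5.1). The constants depend on the body and the density. For standard normal clients in sufficiently high dimension and $k\ge3$, single malls are the only equilibria (Theorem 5.2).

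The existence and Price of Stability results include the plane. The Price of Anarchy result does not, and that case remains open.

### 1.2 Related Work

The closest work is [2], which treats uniform clients on an interval or a circle. We use its model. Our Lemma 5.1 sharpens its observation that a facility can always join another stack.

Other mechanisms are also known to produce clustering. These include sufficiently noisy client choice [7], comparison shopping [9], and popularity effects in a duopoly [12]. The retail model of Harris and Wilson [14] and related models in economic geography [1] study agglomeration of divisible activity over a fixed finite set of sites. Without synergy, Frongillo et al. [13] prove that pure equilibria exist when clients have finitely many ideal positions and there are sufficiently many players. Our facilities are indivisible, choose among a continuum of locations, and may number as few as three.

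In multidimensional voting, majority equilibria require strong symmetry [19]. Caplin and Nalebuff [6] used the Prékopa-Borell inequality to obtain stability under a supermajority rule, and we follow them in assuming concavity of the population. Work on $\beta$-plurality points [3, 10] instead gives the incumbent a multiplicative advantage. There a challenger's supporters form an Apollonius ball, and our Lemma 4.1 adapts this reduction from Filtser and Filtser [10]. Those papers keep a challenger below one half of an arbitrary electorate. We must keep a challenger below $1/k$, with no loss in the constant.

## 2 The Model

**Clients and facilities.** Let $X\subseteq\mathbb R^d$ be closed and convex. Clients are distributed according to a probability measure $\mu$ that has a density $f$ on $\mathbb R^d$ and satisfies $\mu(X)=1$. Each of $k$ facilities chooses a point of $X$. A placement consists of *stacks* at distinct points $x_1,\dots,x_s$, with sizes $n_i\ge1$ summing to $k$. A placement with $s=1$ is a *mall*.

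The cost of a client at $x$, and the region served by stack $i$, are
$$c(x)=\min_i\frac{|x-x_i|}{n_i},\qquad U_i=\Big\{x\in\mathbb R^d:\frac{|x-x_i|}{n_i}=c(x)\Big\},$$
where $|\cdot|$ is the Euclidean norm. Ties have measure zero. Let $u_i=\mu(U_i)$. Each facility in stack $i$ has utility $u_i/n_i$. A placement is a (pure) *Nash equilibrium* if no facility gains by moving alone.

**Solution cost.** The cost of a placement is $\int c\,d\mu$. The *Price of Anarchy* and *Price of Stability* of an instance are the supremum and infimum, over its equilibria, of the ratio of this cost to the optimal cost.

**Concave populations.** We call $\mu$ *log-concave* if $\ln f$ is concave. We call it *quasi-concave* if
$$\mu\big((1-\lambda)A+\lambda A'\big)\ge\min\{\mu(A),\mu(A')\}$$
for all compact convex $A,A'$ and $\lambda\in[0,1]$. This is a condition on the measure, and it is stronger than unimodality of $f$. We use three standard facts.

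* **(F1)** Log-concave measures are quasi-concave, and their one-dimensional marginals are log-concave [20]. More generally, $\mu$ is quasi-concave whenever $f^{-1/d}$ is convex [4].
* **(F2)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$ [17, Lemma 5.5].
* **(F3)** A mode of a unimodal density on $\mathbb R$ with variance $\sigma^2$ lies within $\sqrt3\,\sigma$ of the mean [16].

We write $B(z,r)$ for the closed ball with center $z$ and radius $r$.

## 3 Properties of the optimal solution

We begin with a lower bound on cost that does not depend on the dimension.

**Lemma 3.1.** *Let $\mu$ be log-concave with mean $0$, and let $\sigma^2=\int|x|^2d\mu$. Every placement costs at least $\sigma/(4k)$. If $\mu$ is symmetric about $0$, then the mall at $0$ is optimal.*

*Proof.* Let $g$ be a standard normal vector, so that $\mathbb E|g\cdot x|=b|x|$ with $b=\sqrt{2/\pi}$. Put $c_g(y)=\min_i|y-g\cdot x_i|/n_i$ for $y\in\mathbb R$. Then
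$$b\,c(x)\ge\mathbb E_g\,c_g(g\cdot x).\tag{1}$$
Fix $g\neq0$, let $Y=g\cdot x$ with $x\sim\mu$, and let $\sigma_g^2$ be the variance of $Y$. The set $\{c_g\le t\}$ has length at most $\sum_i2n_it=2kt$. By (F1) and (F2), $\Pr[c_g(Y)\le t]\le2kt/\sigma_g$. Integrating over $t$ gives $\mathbb E\,c_g(Y)\ge\sigma_g/(4k)$.

In an eigenbasis of the covariance matrix, with eigenvalues $\lambda_j$, Cauchy-Schwarz gives $\sum_j\lambda_j|g_j|\le\sigma\sigma_g$. Hence $\mathbb E_g\sigma_g\ge b\sigma$, and (1) yields the first claim.

If $\mu$ is symmetric, then $Y$ is symmetric and unimodal, so $\Pr[c_g(Y)\le t]\le\Pr[|Y|\le kt]$. Thus $\mathbb E\,c_g(Y)\ge\mathbb E|Y|/k$. By (1), every placement costs at least $\frac1k\int|x|\,d\mu$, which is the cost of the mall at $0$. ∎

## 4 Properties of Nash equilibria

Throughout this section $k\ge3$. We first express the stability of a mall in terms of balls.

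**Definition 4.1.** A ball is **heavy** if its measure exceeds $1/k$. Let $M$ be the intersection of the balls $B(z,(k-1)r)$ over all heavy balls $B(z,r)$.

**Lemma 4.1.** *Let $m\in M$, and let $m'$ be the point of $X$ nearest to $m$. Then the mall at $m'$ is a Nash equilibrium of cost at most $\frac1k\int|x-m|\,d\mu$.*

*Proof.* Since $X$ is convex, $|x-m'|\le|x-m|$ for all $x\in X$. This gives the cost bound.

Put $n=k-1$. A facility that moves to $y\ne m'$ attracts only clients with $n|x-y|\le|x-m|$. Completing the square shows that this set is the ball with center and radius
$$z=m+\frac{n^2}{n^2-1}(y-m),\qquad r=\frac{|z-m|}{n}.$$
If it were heavy, then so would be $B(z,r')$ for some $r'<r$. But $|z-m|>nr'$, which contradicts $m\in M$. So the deviator earns at most $1/k$, its utility in the mall. ∎

It remains to show that $M$ is nonempty. There is no room to lose a constant: for the uniform interval, $M$ is a single point.

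### Convex Families of Balls

**Definition 4.2.** A family $\mathcal F$ of balls of positive radius is **convex** if $\{(z,r):B(z,r)\in\mathcal F\}$ is convex. A **packing** is a set of balls with pairwise disjoint interiors.

**Definition 4.3.** For $t>0$, a **$t$-frame** in $\mathcal F$ is a finite list of balls $B_i=B(m+tr_i\theta_i,\,r_i)\in\mathcal F$, where $m$ is a point and the $\theta_i$ are unit vectors, together with weights $w_i>0$ such that $\sum w_i=1$ and $\sum w_i\theta_i=0$.

After translating and scaling, we may assume that a frame is *normalized*, meaning $m=0$ and $\sum w_i/r_i=1$. If $\mathcal F$ is convex, then for every probability vector $q$,
$$B\Big(t\rho\sum_iq_i\theta_i,\ \rho\Big)\in\mathcal F,\qquad\text{where }\frac1\rho=\sum_i\frac{q_i}{r_i}.\tag{2}$$
Indeed, this is the convex combination of the $B_i$ with coefficients $\rho q_i/r_i$. Taking $q=w$ shows that $B(0,1)\in\mathcal F$.

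Frames arise from the usual optimality condition for a smallest enclosing ball.

**Lemma 4.2.** *Let $\mathcal F$ be convex and $t>0$. Suppose that finitely many balls $B(z_i,r_i)\in\mathcal F$ satisfy $\max_i|z_i-m|/r_i\ge t$ for every $m\in\mathbb R^d$. Then $\mathcal F$ contains a $t$-frame.*

*Proof.* Let $m$ minimize the maximum, with value $t'\ge t$. For each index attaining it, write $z_i=m+t'r_i\theta_i$. The origin lies in the convex hull of these $\theta_i$, since otherwise a small move of $m$ would lower the maximum. Discarding indices of weight zero gives a $t'$-frame, which we normalize.

Now move each of its balls along the segment towards $B(0,1)$ in the space of pairs $(z,r)$. Its center stays on the same ray, and the ratio $|z|/r$ passes continuously from $t'$ to $0$. Stop when the ratio equals $t$. ∎

We will show that a $(k-1)$-frame forces a packing of $k$ balls. The next lemma is the base case.

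**Lemma 4.3 (The Three Ball Lemma).** *A convex family that contains a $2$-frame contains a packing of three balls.*

*Proof.* Normalize the frame. Call indices $i,j$ *far* if $\theta_i\cdot\theta_j\le\frac12$, and *near* otherwise. Every index is near itself. Far balls have disjoint interiors, because
$$|2r_i\theta_i-2r_j\theta_j|^2\ge4(r_i^2+r_j^2-r_ir_j)\ge(r_i+r_j)^2.$$
So we may assume that no three indices are pairwise far.

*The directions form two clusters.* Since $\sum w_i\theta_i=0$, there are indices $a,b$ with $\theta_a\cdot\theta_b<0$. Choose them to minimize this product. Every index is near $a$ or near $b$. If $\theta_a\cdot\theta_b\ge-\frac12$, then $\theta_i\cdot(\theta_a+\theta_b)>\frac12-\frac12=0$ for every $i$, which contradicts $\sum w_i\theta_i=0$. Hence $\theta_a\cdot\theta_b<-\frac12$. This gives $|\theta_a+\theta_b|<1$, so no index is near both $a$ and $b$.

Thus the indices split into a set $I$ of those near $a$ and a set $J$ of those near $b$. Any two members of $I$ are far from $b$, and so are near each other. The same holds for $J$.

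Write $\mathbb E_I$ and $\mathbb E_J$ for averages over $I$ and $J$ with weights proportional to $w$. The vectors $\mathbb E_I\theta$ and $\mathbb E_J\theta$ have squared length greater than $\frac12$, and they point in opposite directions. So for some unit vector $e$,
$$\mathbb E_I\theta=\alpha e,\qquad\mathbb E_J\theta=-\alpha'e,\qquad \tfrac1{\sqrt2}<\alpha,\alpha'\le1.$$
For $i\in I$ we have $\theta_i\cdot\alpha e>\frac12$, and hence $\theta_i\cdot e>\frac12$. Likewise $\theta_j\cdot e<-\frac12$ for $j\in J$. Therefore $|\theta_i-\theta_j|>1$, and every $i\in I$ is far from every $j\in J$.

*A third ball fits between the clusters.* Let $p=\sum_{i\in I}w_i$. We have $p\alpha=(1-p)\alpha'$ and $p\,\mathbb E_I[1/r]+(1-p)\mathbb E_J[1/r]=1$. So there is a number $\beta$ with
$$\mathbb E_I[1/r]=1-\beta\alpha,\qquad\mathbb E_J[1/r]=1+\beta\alpha'.$$
Exchanging $I$ and $J$ if necessary, assume $\beta\ge0$. The first average is positive, so $\beta<1/\alpha<2\alpha$.

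Let $q$ be the mixture that gives weight $\beta/(2\alpha)$ to $w$ conditioned on $I$, and the remaining weight to $w$. By (2), the family contains
$$B^*=B(\rho\beta e,\rho),\qquad\rho=\frac1{1-\beta^2/2}.$$
The ball $B_i$ lies in $\{x:\theta_i\cdot x\ge r_i\}$. Its interior is therefore disjoint from $B^*$ whenever
$$r_i\ge\rho(1+\beta\,\theta_i\cdot e).\tag{3}$$
Since $\alpha^2,\alpha'^2>\frac12$, both $\rho(1-\beta^2\alpha^2)$ and $\rho(1-\beta^2\alpha'^2)$ are at most $1$. Jensen's inequality now gives
$$\mathbb E_I\,r\ge\frac1{1-\beta\alpha}\ge\rho(1+\beta\alpha),\qquad\mathbb E_J\,r\ge\frac1{1+\beta\alpha'}\ge\rho(1-\beta\alpha').$$
So (3) holds on average over $I$, and on average over $J$. It therefore holds for some $i\in I$ and some $j\in J$. The balls $B_i,B^*,B_j$ form a packing. ∎

The induction step removes one ball and loses only one unit of $t$.

**Lemma 4.4 (The Peeling Lemma).** *Let $t\ge3$, and let $\mathcal F$ be a convex family containing a $t$-frame. Then there are a ball $B\in\mathcal F$ and a convex subfamily $\mathcal F'$ such that $\mathcal F'$ contains a $(t-1)$-frame and no ball of $\mathcal F'$ meets the interior of $B$.*

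*Proof.* Normalize the frame and let $B=B_1$ be its largest ball, so that $r_1\ge1$. This ball lies in $\{x:\theta_1\cdot x\ge(t-1)r_1\}$. Let
$$\mathcal F'=\{B(z,r)\in\mathcal F:\ \theta_1\cdot z+r\le(t-1)r_1\}.$$
This is the convex subfamily of balls lying in the opposite halfspace.

Put $a_i=\theta_1\cdot\theta_i$ and define
$$\lambda_i=\max\Big\{0,\frac{t-a_i-1/r_i}{r_i+t-1}\Big\},\qquad z_i'=\lambda_itr_i\theta_i,\qquad r_i'=\lambda_ir_i+1-\lambda_i.$$
Since $r_i+1/r_i\ge2\ge1-a_i$, we have $\lambda_i\le1$. So $B(z_i',r_i')$ is a convex combination of $B_i$ and $B(0,1)$, and it belongs to $\mathcal F$.

*The new balls belong to $\mathcal F'$.* Dropping the index $i$, it suffices to show that
$$\theta_1\cdot z'+r'=\lambda tra+\lambda r+1-\lambda\le(t-1)\max\{r,1\}.\tag{4}$$
This is clear if $\lambda=0$. Otherwise there are two cases.

I. Suppose $r\ge1$. The left side of (4) equals $1+rP(a)/(r+t-1)$, where
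$$P(a)=(t-a-1/r)(ta+1-1/r).$$
The quadratic $P$ is concave, and $P'(1)=t^2-2t-1-(t-1)/r\ge t(t-3)\ge0$. Hence
$$rP(a)\le rP(1)=\big((t-1)r-1\big)(t+1-1/r)\le\big((t-1)r-1\big)(r+t-1),$$
which gives (4).

II. Suppose $r<1$. Then $r'\le1$, so (4) is clear if $a\le0$. If $a>0$, the inequality $1/r\ge2-r$ gives
$$\lambda\le1-\frac{1+a}{r+t-1}\le\frac{t-1-a}{t}.$$
The left side of (4) is then at most $(t-1-a)a+1=t-1-(1-a)(t-2-a)\le t-1$.

*The new balls yield a $(t-1)$-frame.* By the choice of $\lambda_i$,
$$\theta_i\cdot z_i'-(t-1)r_i'=\lambda_i(r_i+t-1)-(t-1)\ge1-a_i-1/r_i.$$
For any point $m$, we use $|z_i'-m|\ge\theta_i\cdot(z_i'-m)$ and $\sum w_i\theta_i=0$ to obtain
$$\sum_iw_i\big(|z_i'-m|-(t-1)r_i'\big)\ge\sum_iw_i(1-a_i-1/r_i)=1-0-1=0.$$
So $\max_i|z_i'-m|/r_i'\ge t-1$ for every $m$, and Lemma 4.2 applies to $\mathcal F'$. ∎

**Theorem 4.1.** *Let $k\ge3$, and let $\mathcal F$ be a convex family of balls in $\mathbb R^d$ that contains no packing of $k$ balls. Then the balls $B(z,(k-1)r)$, for $B(z,r)\in\mathcal F$, have a common point.*

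*Proof.* Otherwise, by compactness, finitely many of the inflated balls have no common point. By Lemma 4.2, $\mathcal F$ contains a $(k-1)$-frame. Apply Lemma 4.4 a total of $k-3$ times, each time to the subfamily just obtained, and then apply Lemma 4.3. This produces a packing of $k$ balls, a contradiction. ∎

### Existence and the Price of Stability

**Theorem 4.2.** *Let $d\ge1$ and $k\ge3$. If $\mu$ is quasi-concave, and in particular if it is log-concave, then some mall is a Nash equilibrium.*

*Proof.* A Minkowski combination of two balls is the ball whose center and radius are the same combination of theirs. So the heavy balls form a convex family. They contain no packing of $k$ balls, because such a packing would have measure greater than $1$. Theorem 4.1 shows that $M\neq\emptyset$, and Lemma 4.1 completes the proof. ∎

**Theorem 4.3.** *Let $d\ge1$, $k\ge3$, and let $\mu$ be log-concave. The Price of Stability is at most $4\sqrt{13}<15$. It equals $1$ if $\mu$ is centrally symmetric.*

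*Proof.* Let $\mu$ have mean $0$ and put $n=k-1$. If $\mu$ is symmetric, then the nonempty convex set $M$ is symmetric and so contains $0$. The mall at $0$ is then an optimal equilibrium, by Lemmas 3.1 and 4.1.

In general, let $\sigma$ be as in Lemma 3.1. We claim that every heavy ball $B(z,r)$ satisfies
$$|z|^2\le n^2r^2+12\sigma^2.\tag{5}$$
If not, then $|z|>nr\ge2r$ and $|z|>2y_0$, where $y_0=\sqrt3\,\sigma$. Let $Y$ be the marginal of $\mu$ in the direction of $z$, and let $[a,b]=[|z|-r,|z|+r]$. Then $a>y_0$, $b>2y_0$ and $b>kr$.

By (F1) and (F3), the density of $Y$ is nonincreasing beyond $y_0$. Its average on $[a,b]$ exceeds $1/(2kr)>1/(2b)$. Hence $\Pr[Y\ge y_0]\ge(b-y_0)/(2b)>\frac14$. Cantelli's inequality bounds the same probability by $\sigma^2/(\sigma^2+y_0^2)=\frac14$. This proves (5).

Take any $m\in M$. If $|m|^2>12\sigma^2$, let $\tau=12\sigma^2/|m|^2$. For every heavy ball, (5) gives
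$$|z-\tau m|^2=\tau|z-m|^2+(1-\tau)|z|^2-\tau(1-\tau)|m|^2\le n^2r^2,$$
so $\tau m\in M$. In either case $M$ contains a point of squared norm at most $12\sigma^2$. Lemma 4.1 and Cauchy-Schwarz then give an equilibrium of cost at most $\sqrt{13}\,\sigma/k$. The result follows from Lemma 3.1. ∎

## 5 Price of Anarchy

We now consider an arbitrary Nash equilibrium. The only deviation we need is joining another stack. Define
$$U_i^+=\Big\{y\in\mathbb R^d:\ \frac{|y-x_i|}{n_i+1}\le\frac{|y-x_j|}{n_j}\ \text{ for all }j\ne i\Big\}\supseteq U_i.$$
Let $v$ be the smallest utility of any facility, and label the stacks so that $v=u_1/n_1$.

**Lemma 5.1.** *In a Nash equilibrium, $\mu(U_i^+)\le(n_i+1)u_j/n_j$ whenever $i\neq j$. In particular, $\mu(U_i^+)\le(n_i+1)v$ for $i\ne1$, and $\frac1{2k}\le v\le\frac1k$.*

*Proof.* If a facility moves from stack $j$ to stack $i$, the enlarged stack serves almost every client in $U_i^+$. The mover earns at least $\mu(U_i^+)/(n_i+1)$, and this cannot exceed $u_j/n_j$. The bounds on $v$ follow by summing $n_iv\le u_i\le2n_iv$ over $i$. ∎

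A direct comparison of $U_i^+$ with $U_i$ depends on the sizes of the neighboring stacks, and $U_i$ may have distant components (the *bubbles* of [2]). We avoid both difficulties by giving every stack an extra half of a facility.

**Definition 5.1.** Let $h(x)=\min_i|x-x_i|/(2n_i+1)$, and let $W_i\subseteq\mathbb R^d$ be the set where stack $i$ attains this minimum.

**Lemma 5.2 (The Half Facility Lemma).** *If $x\in W_i$, then $B(x,h(x))\subseteq U_i^+$.*

*Proof.* Every $y$ in this ball satisfies $|y-x_i|\le2(n_i+1)h(x)$, and $|y-x_j|\ge2n_jh(x)$ for all $j$. ∎

We use this lemma in two ways. First, the dilation
$$T_i(x)=x+\frac{x-x_i}{2n_i+1}$$
moves each $x\in W_i$ by exactly $h(x)$, so $T_i(W_i)\subseteq U_i^+$. Second, when $s\ge2$, the function
$$\phi_i(x)=\min\Big\{\frac{|x-x_i|}{2n_i+1},\ \operatorname{dist}\big(x,\mathbb R^d\setminus U_i^+\big)\Big\}$$
is $1$-Lipschitz, vanishes outside $U_i^+$, and equals $h$ on $W_i$. In particular, $|\nabla\phi_i|=1/(2n_i+1)$ almost everywhere on $W_i$.

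Note also that $(2n_i+1)/(2n_j+1)\le n_i/n_j$ exactly when $n_i\ge n_j$. So $W_i\subseteq U_i$ for a largest stack, and $U_i\subseteq W_i$ for a smallest stack.

**Lemma 5.3.** *In a Nash equilibrium, $\mu(W_i)\le(n_i+2)v\le(2n_i+1)v$ for every $i$.*

*Proof.* Since $W_i\subseteq U_i^+$, Lemma 5.1 handles every $i\ne1$. If stack $1$ is a largest stack, then $\mu(W_1)\le u_1=n_1v$. Otherwise take $j$ with $n_j\ge n_1+1$. Two applications of Lemma 5.1 give
$$\mu(W_1)\le(n_1+1)\frac{u_j}{n_j}\le(n_1+1)\Big(1+\frac1{n_j}\Big)v\le(n_1+2)v.\qquad∎$$

### Bounding the Boundary Layer

In this subsection and the next, $d\ge3$, $X$ is a convex body, and $f$ is positive and Lipschitz on $X$. The letter $C$ denotes constants that depend only on $X$ and $f$. Fix a Nash equilibrium with $s$ stacks, and let
$$\delta=\frac{\max_in_i}{k},\qquad Z=\{x\in X:\ B(x,h(x))\not\subseteq X\}.$$
We first show that an equilibrium with many stacks needs a large boundary layer $Z$. We then show that $Z$ is small when $\delta$ is small.

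**Lemma 5.4.** $\ \frac{s-17}{8}\,v\le\mu(Z)+C\int h\,d\mu$.

*Proof.* Fix $i\ne1$ and write $n=n_i$. The map $T_i$ sends $(X\cap W_i)\setminus Z$ into $X\cap U_i^+$, and on this set $f(T_ix)\ge(1-Ch(x))f(x)$. Changing variables and using Lemma 5.1,
$$\mu(W_i\setminus Z)-C\int_{W_i}h\,d\mu\le\Big(\frac{2n+1}{2n+2}\Big)^d(n+1)v.$$
Because $d\ge3$, the coefficient of $v$ is at most
$$\frac{(n+\frac12)^3}{(n+1)^2}=n-\frac12+\frac3{4(n+1)}-\frac1{8(n+1)^2}\le n-\frac18.$$
Sum over $i\ne1$ and add the bound of Lemma 5.3 for $i=1$. This gives
$$1-\mu(Z)-C\int h\,d\mu\le kv+2v-\frac{s-1}8\,v.$$
The lemma follows from $kv\le1$. ∎

**Lemma 5.5.** *If $\delta\le\frac14$, then $\int h\,d\mu\le C\delta^{1/d}sv$.*

*Proof.* The relative isoperimetric inequality for a convex body [18] gives $\mu(A)^{1-1/d}\le C\operatorname{Per}(A)$ for $A\subseteq X$ with $\mu(A)\le\frac12$. Here perimeter is measured in the interior of $X$, and we use that $f$ is bounded above and away from zero.

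For $i\ne1$, the function $\phi_i$ vanishes outside a set of measure at most $(n_i+1)v\le2\delta$. Apply the inequality to its superlevel sets and use the coarea formula:
$$\int_{W_i}h\,d\mu\le\int\phi_i\,d\mu\le C\delta^{1/d}\int|\nabla\phi_i|\,d\mu.$$
By Lemmas 5.1 and 5.3,
$$\int|\nabla\phi_i|\,d\mu\le\frac{\mu(W_i)}{2n_i+1}+\mu(U_i^+\setminus W_i)\le(n_i+2)v-\mu(W_i).$$
The last expression is nonnegative for $i=1$ as well, and its sum over all $i$ is $(k+2s)v-1\le2sv$.

Finally, Lemma 5.3 gives $\int_{W_1}h\,d\mu\le\operatorname{diam}(X)\,v$. This is at most $C\delta sv$, because $s\delta\ge1$. ∎

Choose the origin so that $B(0,r_0)\subseteq X$ for some $r_0>0$.

**Lemma 5.6.** *If $0<\varepsilon\le\frac14$ and $\max_Xh\le r_0\varepsilon$, then*
$$\mu(Z)\le\frac C{\ln\frac1{2\varepsilon}}\Big(\frac1\varepsilon\int h\,d\mu+sv\Big).$$

*Proof.* Let $\gamma(x)=1/(2n_i+1)$ for $x\in W_i$, breaking ties by index. Lemma 5.3 gives $\int\gamma\,d\mu\le sv$. By the triangle inequality,
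$$h(x)\le h(x')+|x-x'|\,\gamma(x')\quad\text{for all }x,x'.\tag{6}$$

Write points of $X$ as $(1-t)y$ with $y\in\partial X$ and $t\in[0,1]$. Lebesgue measure becomes $(1-t)^{d-1}dt\,d\nu(y)$ for a finite measure $\nu$ on $\partial X$. Let $H(y)=\max_{0\le t\le\varepsilon}h((1-t)y)$.

By convexity, $B((1-t)y,tr_0)\subseteq X$. So if $(1-t)y\in Z$, then $tr_0<h((1-t)y)\le r_0\varepsilon$. This forces $t<\varepsilon$, and hence $t<H(y)/r_0$. Therefore $\mu(Z)\le C\int H\,d\nu$.

For every $t\in[\varepsilon,\frac12]$, inequality (6) gives
$$H(y)\le h((1-t)y)+Ct\,\gamma((1-t)y).$$
Divide by $t$ and integrate over these $t$ and over $y$. We obtain
$$\ln\frac1{2\varepsilon}\int H\,d\nu\le C\Big(\frac1\varepsilon\int h\,d\mu+\int\gamma\,d\mu\Big),$$
which proves the lemma. ∎

### Bounding the Price of Anarchy

**Theorem 5.1.** *Let $X\subset\mathbb R^d$ be a convex body with $d\ge3$, and let $f$ be positive and Lipschitz on $X$. There are constants $\kappa,C>0$, depending only on $X$ and $f$, such that for every $k$ and every Nash equilibrium:*

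1. *every stack contains at least $\kappa k$ facilities, so there are at most $1/\kappa$ stacks;*
2. *the cost is at most $C$ times the optimal cost.*

*Proof.* We first show that $\delta$ is bounded away from zero. Suppose instead that $\delta\to0$ along a sequence of equilibria. Then $s\ge1/\delta\to\infty$, and Lemma 5.5 gives $\int h\,d\mu=o(sv)$.

Since $sv\le1$, we also have $\int h\,d\mu\to0$. The function $h$ is $1$-Lipschitz, and balls of any fixed radius centered in $X$ have measure bounded away from zero. Hence $\max_Xh\to0$. For each fixed $\varepsilon$, Lemma 5.6 eventually applies and gives
$$\limsup\frac{\mu(Z)}{sv}\le\frac C{\ln\frac1{2\varepsilon}}.$$
So $\mu(Z)=o(sv)$. Dividing Lemma 5.4 by $sv$ and passing to the limit gives $\frac18\le0$, a contradiction.

Thus every equilibrium has a stack of size at least $k/C$, and consequently $c(x)\le C/k$ throughout $X$. The clients of stack $i$ therefore lie in $B(x_i,Cn_i/k)$. By Lemma 5.1,
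$$\frac{n_i}{2k}\le u_i\le C\Big(\frac{n_i}k\Big)^d,$$
which proves part 1.

For part 2, the equilibrium costs at most $C/k$. In an arbitrary placement,
$$\mu\{c\le t\}\le C\sum_i(n_it)^d\le C(kt)^d.$$
So at least half of the clients pay at least $1/(Ck)$ for a suitable $C$, and the optimal cost is $\Omega(1/k)$. ∎

Equilibria do exist in this setting for all large $k$, even without concavity. A facility leaving any mall attracts only clients within distance $\operatorname{diam}(X)/(k-1)$, and so earns $O(k^{-d})$.

### Normal Clients

For normal clients in high dimension, the same tools rule out even a second stack.

**Theorem 5.2.** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $k\ge3$, and $\mu$ is standard normal on $X=\mathbb R^d$, then every Nash equilibrium is a mall.*

*Proof.* Suppose that an equilibrium has at least two stacks. Among the stacks of smallest size $n$, let $i$ have the largest $u_i$. Write $u=u_i$ and $\varepsilon=1/(2n+1)$. We first show that
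$$\mu(U_i^+)\le\min\{(1+2/n)u,\ 3/4\}.\tag{7}$$

If some $n_j>n$, two applications of Lemma 5.1 give
$$\mu(U_i^+)\le(n+1)(1+1/n_j)\,u/n\le(1+2/n)u\le3u.$$
The same lemma gives $\mu(U_i^+)\le u_j\le1-u$, and (7) follows. If all sizes are equal, then some stack other than $i$ has utility $v$. So $\mu(U_i^+)\le(n+1)\min\{u/n,1/k\}$, and (7) follows from $k\ge\max\{2n,3\}$.

*Half of the clients of stack $i$ are close to it.* By (7), $\mu(U_i^+\setminus U_i)\le6\varepsilon u$. Since $U_i\subseteq W_i$, we get $\int|\nabla\phi_i|\,d\mu\le7\varepsilon u$.

By the Gaussian isoperimetric inequality [5], a set of measure $a\le\frac34$ has Gaussian perimeter at least a positive absolute constant times $a\sqrt{\ln(e/a)}$. Put $\ell=\sqrt{\ln(e/u)}\ge1$. The sets $\{\phi_i>t\}$ with $t>0$ have measure $a\le\min\{3u,\frac34\}$, and so $\ln(e/a)\ge\ell^2/3$. The coarea formula gives
$$\int_{U_i}|x-x_i|\,d\mu\le\frac1\varepsilon\int\phi_i\,d\mu\le\frac{C_1u}\ell$$
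for an absolute constant $C_1$. With $r=2C_1/\ell$, Markov's inequality gives $\mu(U_i\cap B(x_i,r))\ge u/2$.

*Dilating these clients gains too much.* The normal tail bound gives $u/2\le\exp(-(|x_i|-r)_+^2/2)$, so $|x_i|\le r+2\ell$. For $x\in B(x_i,2r)$, it follows that
$$\ln f(x)-\ln f(T_ix)\le2r\varepsilon\,(|x_i|+3r)\le C_2\varepsilon$$
for an absolute constant $C_2$.

Let $\eta(x)=\min\{1,(2-|x-x_i|/r)_+\}$. Then $\int_{U_i}\eta\,d\mu\ge u/2$ and $\eta\circ T_i^{-1}\le\min\{1,\eta+2\varepsilon\}$. Since $T_i(U_i)\subseteq U_i^+$,
$$(1+\varepsilon)^de^{-C_2\varepsilon}\int_{U_i}\eta\,d\mu\le\int_{U_i^+}\eta\circ T_i^{-1}\,d\mu\le\int_{U_i}\eta\,d\mu+8\varepsilon u\le(1+16\varepsilon)\int_{U_i}\eta\,d\mu.$$
Taking logarithms and using $\ln(1+\varepsilon)\ge\varepsilon/2$ gives $d\le2(C_2+16)$. Any larger $d_0$ has the required property. ∎

## 6 Conclusion and Future Directions

Linear synergy restores the principle of minimum differentiation for three or more facilities, for every log-concave population in every dimension. On convex bodies of dimension at least three with positive Lipschitz densities, it also forces all facilities into a bounded number of large stacks.

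The main open question is whether Theorem 5.1 holds in the plane. For $d=2$, the coefficient in the proof of Lemma 5.4 becomes $n+\frac1{4(n+1)}$, which just fails to be below $n$. A planar proof would have to use more, such as the shapes of the regions or the weakening of the stack that a facility leaves.

We have not optimized the constant in Theorem 4.3 or the dimension $d_0$ in Theorem 5.2. It would also be interesting to know whether Theorem 4.2 holds for other norms, and whether natural improvement dynamics reach a mall.

## Appendix A: Sharpness of the Existence Theorem

Theorem 4.2 remains true for the cost $|x-x_i|/n_i^p$ with $p\ge1$, since raising $p$ only shrinks the set of clients won by a deviator. The following examples show where it stops.

**Proposition A.1.**

1. *For $k=2$ and uniform clients on an equilateral triangle, there is no Nash equilibrium.*
2. *For every $k\ge3$ and $0<p<1$, with cost $|x-x_i|/n_i^p$ and uniform clients on $[0,1]$, no mall is a Nash equilibrium.*
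3. *For every $k\ge3$, there is a nonincreasing density on $[0,1]$ for which no mall is a Nash equilibrium under linear synergy.*

*Proof.* For part 1, any location has a barycentric coordinate of at least $\frac13$. The points where that coordinate is smaller make up at least $\frac59$ of the triangle. A rival takes almost all of them by locating a short step away, in the direction perpendicular to the corresponding side. So each facility can always earn more than $\frac12$, and both cannot do so at once.

For part 2, let $\omega=(k-1)^p>1$. Against a mall at $m>0$, a facility that moves to $m/\omega$ serves the interval $[0,2m/(\omega+1)]$. By symmetry we may assume $m\ge\frac12$. The deviator then earns at least $1/(\omega+1)>1/k$.

For part 3, spread mass $\frac25$ uniformly on $[0,\frac1{4k}]$ and mass $\frac35$ uniformly on $[0,1]$. Use the deviation from part 2 with $\omega=k-1$. If $m\ge\frac18$, the deviator serves $[0,2m/k]$ and earns at least $\frac25>\frac1k$. If $m<\frac18$, the mirror-image deviation serves an interval of length $2(1-m)/k$ and earns more than $\frac35\cdot\frac7{4k}>\frac1k$. ∎
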